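# Sharp Noise Thresholds for Approximation by Noise-injected Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-hidden-layer ReLU networks with $N$ hidden units in which every parameter receives independent centered noise of variance $\sigma^2$. Akiyama showed that the expected output keeps the approximation order $N^{-1/2}$ when $\sigma^2=O(N^{-4})$. We determine the exact threshold. For bounded parameters, and in the worst case over noise laws, it is $\sigma^2\asymp N^{-1}$ on Barron's class and $\sigma^2\asymp N^{-1/s}$ on the spectral Barron class of order $s\ge1$. On $H^s$ with $1\le s\le(d+3)/2$, the noiseless order $N^{-s/d}$ is kept exactly when $\sigma^2=O(N^{-2/d})$. We also find the thresholds for the mean square error of the noisy network itself, with no restriction on its parameters. On Barron's class this threshold is $N^{-3/2}$ for every noise law.

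**Keywords:** ReLU networks, parameter noise, approximation rates, Barron spaces, Sobolev spaces.

**Mathematics Subject Classification:** 41A25, 41A30, 68T07.

## 1 Introduction and Results

A ReLU network with one hidden layer of $N$ units computes the function

$$f_N(x)=\sum_{k=1}^N a_k\psi(w_k\cdot x-\theta_k)-\theta_0,\qquad \psi(z)=\max\{z,0\},\quad x\in\mathbb R^d. \tag{1}$$

We call $(w_k,\theta_k)$ the inner parameters and $a_k$ the output weights. Throughout, $K_0\subset\mathbb R^d$ is a bounded open neighborhood of the origin, and $\|\cdot\|$ is the norm of $L^2(K_0)$.

Cybenko [1] and Leshno–Lin–Pinkus–Schocken [2] established density theorems for networks of this shape. Rates of approximation require smoothness of the target. Write $f(x)=\int\hat f(\omega)e^{i\omega\cdot x}d\omega$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. Let $X^s$ be the space of real functions with finite norm

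$$\|f\|_s:=\|\langle\omega\rangle^s\hat f\|_{L^q(\mathbb R^d)},\qquad q\in\{1,2\}.$$

This is the spectral Barron space $\mathcal B^s$ for $q=1$ and the Sobolev space $H^s$ for $q=2$. For sigmoidal networks on $\mathcal B^1$, Barron [3] obtained the rate $N^{-1/2}$, which Makovoz [4] improved to $N^{-1/2-1/(2d)}$. On $H^s$ with $s\le(d+3)/2$, Petrushev [5] obtained $N^{-s/d}$. This is optimal up to a logarithm; see Mao–Siegel–Xu [6]. Siegel–Xu [7] found the sharp exponents on variation spaces.

Less is known for random parameters. Foong–Burt–Li–Turner [8] and Manita et al. [9] proved universality for Bayesian and dropout networks, and Yao [10] studied Sobolev rates under dropout. Orvieto–Raj–Kersting–Bach [11] showed that small additive noise acts as a regularizer, often of $\ell^1$ type.

The closest work is that of Akiyama [12]. Let $\xi$ be a centered random variable with variance $\sigma^2<\infty$, and let $\widetilde f_N$ result from adding an independent copy of $\xi$ to each scalar parameter in (1). For bounded noise, [12, Theorem 1] gives $\|E[\widetilde f_N]-f\|\le CN^{-1/2}$ when $\sigma^2\le C_0N^{-4}$. We know of no later improvement of this condition.

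Two comments fix our setting. First, the theorem in [12] is stated for $H^1$, but the theorem of Barron on which it rests concerns $\mathcal B^1$. For $d\ge3$, even noiseless networks do not attain $N^{-1/2}$ on the unit ball of $H^1$. We therefore treat both scales of spaces.

Second, $C_0$ depends on a bound for the parameters. Without such a bound there is no threshold: multiplying the inner parameters by $L$ and dividing the output weights by $L$ has the same effect on $E[\widetilde f_N]$ as replacing $\xi$ by $\xi/L$. We normalize the bound, and write $\mathcal N_N$ for the networks (1) with all scalar parameters in $[-1,1]$.

Put

$$\rho:=\begin{cases}s/d&\text{if }X^s=H^s\text{ and }s\le(d+3)/2,\\[2pt] \frac12+\frac1{2d}&\text{otherwise.}\end{cases}$$

Constants $c,C>0$ depend only on $d,s,K_0$ and on any displayed subscripts.

**Theorem 1.** Let $s\ge1$, $\|f\|_s\le1$ and $N\in\mathbb N$.

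(i) There is one network $f_N\in\mathcal N_N$ such that, for every law of $\xi$,
$$\|E[\widetilde f_N]-f\|\le C\big(N^{-\rho}+E|\xi|^s\big).$$

(ii) For every law with $|\xi|\le\Lambda$, there is $f_N\in\mathcal N_N$, depending on the law, such that
$$\|E[\widetilde f_N]-f\|\le C_\Lambda\big(N^{-\rho}+\sigma^s\big).$$

For $s\le2$ we have $E|\xi|^s\le\sigma^s$, so (ii) is needed only for $s>2$. The noise term is optimal in both parts.

**Theorem 2.** Let $s\ge1$, $0<\tau\le1$, and let $k\ge2$ be an integer. There are a symmetric law on $[-2,2]$ with $E|\xi|^k\le\tau^k$ and a function $f$ with $\|f\|_s\le1$ such that
$$\|E[\widetilde f_N]-f\|\ge c_k\tau^s$$
for all $N$ and all $f_N\in\mathcal N_N$. This remains true if $a_1,\dots,a_N$ and $\theta_0$ are unrestricted.

Let $\mathcal E_N(\tau)$ be the supremum of $\inf_{f_N\in\mathcal N_N}\|E[\widetilde f_N]-f\|$ over $\|f\|_s\le1$ and over centered laws on $[-2,2]$ with $\sigma\le\tau$, where $\tau\le1$. The two theorems give $c\tau^s\le\mathcal E_N(\tau)\le C(N^{-\rho}+\tau^s)$. Hence, for $0<r\le\rho$,

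$$\mathcal E_N(\tau_N)=O(N^{-r})\quad\Longleftrightarrow\quad\tau_N^2=O(N^{-2r/s}). \tag{2}$$

An estimate for $E[\widetilde f_N]$ does not control a single evaluation of the noisy network. Our last result does. Put $s_*=2$ if $q=1$, and $s_*=(d+3)/2$ if $q=2$.

**Theorem 3.** Let $X^s$ be $\mathcal B^1$, or $H^s$ with $1\le s\le s_*$. Set $\alpha=2s/(s+s_*)$, and let $\bar\sigma$ be the $L^{\max\{s,2\}}$ norm of $\xi$. For every law with $0<\bar\sigma\le1$ and every $N$,

$$c\sigma^\alpha\le\sup_{\|f\|_s\le1}\ \inf_{f_N}\big(E\|\widetilde f_N-f\|^2\big)^{1/2}\le C\big(N^{-\rho}+\bar\sigma^\alpha\big).$$

The infimum runs over networks with at most $N$ hidden units and arbitrary real parameters. The upper bound is attained with parameters in $[-1,1]$.

Here $\bar\sigma=\sigma$ for $s\le2$. For every $s$, we have $\bar\sigma\asymp\sigma$ for Gaussian, uniform and $\pm\sigma$ noise. The table lists the largest admissible orders of $\sigma^2$, assuming $\bar\sigma\asymp\sigma$ in the last column.

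| Targets | Error order | Expected output | Noisy output |
|---|---|---|---|
| $\mathcal B^1$ | $N^{-1/2}$ | $N^{-1}$ | $N^{-3/2}$ |
| $\mathcal B^s$, $s>1$ | $N^{-1/2}$ | $N^{-1/s}$ | not determined here |
| $H^s$, $1\le s\le\frac{d+3}2$ | $N^{-s/d}$ | $N^{-2/d}$ | $N^{-(d+2s+3)/(2d)}$ |

Our sharpness claims concern the noise. The terms $N^{-\rho}$ are the noiseless rates of [4, 5]. The threshold (2), like the condition in [12], concerns all laws of a given variance, and a particular law may allow more noise.

Section 2 constructs a continuous network, discretizes it stably, and bounds the variance from below. Sections 3, 4 and 5 prove the three theorems.

## 2 Preliminaries

Let $D_r$ be the open ball of radius $r$ about $0$, and fix $M\ge1$ with $K_0\subset D_M$. Let $S$ be the unit sphere. When $d=1$, surface measures are counting measures. Put $\gamma=\max\{s_*-s,0\}$.

Let $P_R$ be the Fourier projection onto $\{\langle\omega\rangle\le R\}$. We call $g\in X^0$ band-limited if $g=P_Rg$ for some $R$. We use freely that $\|g\|\le C\|g\|_0$ and

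$$\|P_Rg\|_r\le R^{r-s}\|g\|_s\quad(r\ge s),\qquad\|g-P_Rg\|_r\le R^{r-s}\|g\|_s\quad(r\le s). \tag{3}$$

**Definition (shifted network).** For $p=(w,\theta)$, put $\psi_p(t,x)=\psi(w\cdot x-\theta+t)$ and $\psi_p(x)=\psi_p(0,x)$. For the network (1), put $p_k=(w_k,\theta_k)$ and
$$f_N(t,x)=\sum_ka_k\psi_{p_k}(t,x)-\theta_0.$$

Let $\Xi=(\boldsymbol\xi,\xi_0)\in\mathbb R^d\times\mathbb R$ have independent coordinates distributed as $\xi$, and set $Z_x=\boldsymbol\xi\cdot x-\xi_0$. Writing $V$ for variance, independence gives

$$E[\widetilde f_N(x)]=E[f_N(Z_x,x)], \tag{4}$$

$$V[\widetilde f_N(x)]=\sigma^2+\sum_k\Big(a_k^2V[\psi_{p_k+\Xi}(x)]+\sigma^2E[\psi_{p_k+\Xi}(x)^2]\Big). \tag{5}$$

By (4), the expected output depends only on how the network reacts to a shift common to all units. All networks that we construct have $\theta_0=0$.

Put $\lambda=1/(8M)$. Fix real cutoffs $\kappa\in C_c^\infty(-\frac12,\frac12)$ and $\chi\in C_c^\infty(D_{2M})$, with $\kappa=1$ on $[-\frac14,\frac14]$ and $\chi=1$ on $K_0$.

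**Definition (continuous network).** For band-limited $g$ and almost every $v\in S$, put
$$G_v(z)=\int_0^\infty\hat g(rv)e^{irz/\lambda}r^{d-1}dr,\qquad F_v=\kappa\operatorname{Re}G_v,\qquad U_g(t,x)=\int_SF_v(\lambda v\cdot x+t)\,dv.$$

Fourier inversion gives $U_g(0,x)=g(x)$ on $D_{2M}$. To estimate $U_g$ we use the following form of Schur's test.

**Lemma 4.** Let $(b_\omega)$ be a measurable family of smooth functions supported in $D_{2M}$, with each derivative bounded uniformly in $\omega$. For band-limited $g$ and $y\in\mathbb R^d$, put
$$Jg(x)=\operatorname{Re}\int\hat g(\omega)b_\omega(x)e^{i(\omega+|\omega|y)\cdot x}d\omega.$$
Let $r\ge0$. Then $\|Jg\|_r\le C\|g\|_{r+2}$. If $|y|\le\frac12$, then $\|Jg\|_r\le C\|g\|_r$. Here $C$ also depends on $r$, on a bound for $|y|$, and on the bounds for $b_\omega$.

*Proof.* Taking real parts does not increase $\|\cdot\|_r$, so we omit $\operatorname{Re}$. Put $\Phi(\omega)=\omega+|\omega|y$. The functions $\hat b_\omega$ decay rapidly, uniformly in $\omega$, and $\langle\zeta\rangle\le C\langle\zeta-\Phi(\omega)\rangle\langle\omega\rangle$. Therefore
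$$\langle\zeta\rangle^r|\widehat{Jg}(\zeta)|\le C\int H(\zeta,\omega)\langle\omega\rangle^r|\hat g(\omega)|\,d\omega,\qquad H=\langle\zeta-\Phi(\omega)\rangle^{-d-1}.$$
Clearly $\int H\,d\zeta\le C$.

If $|y|\le\frac12$, then $|\Phi(\omega)-\Phi(\tilde\omega)|\ge\frac12|\omega-\tilde\omega|$. Preimages of unit cubes thus have bounded measure, and $\int H\,d\omega\le C$. Schur's test gives the second assertion.

For general $y$, choose coordinates $\omega=(\omega_1,\omega')$ with $y$ on the first axis. Then $H\langle\omega\rangle^{-2}\le\langle\zeta'-\omega'\rangle^{-d-1}\langle\omega_1\rangle^{-2}$, whose integral in $\omega$ is bounded. Schur's test for $H\langle\omega\rangle^{-2}$ gives the first assertion. □

Part (a) of the next lemma is the estimate behind the embeddings in [3, 6].

**Lemma 5.** Let $g$ be band-limited.

(a) $A_j:=\int_S\|F_v^{(j)}\|_{L^1(\mathbb R)}dv\le C\|g\|_{s_*-2+j}$ for $j=1,2$.

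(b) $\sup_t\|\partial_t^jU_g(t,\cdot)\|\le C_j\|g\|_j$ for every integer $j\ge0$.

(c) If $|\xi|\le\Lambda$, then $\mathcal Lg(x):=\chi(x)\big(E[U_g(Z_x,x)]-g(x)\big)$ satisfies
$$\|\mathcal Lg\|_s\le C_\Lambda\sigma^2\|g\|_{s+2}.$$

*Proof.* (a) Estimate the derivatives of $G_v$ in $L^\infty$ if $q=1$, and by Plancherel's theorem if $q=2$. This gives
$$\|F_v^{(j)}\|_{L^1}\le C\|\langle r\rangle^jr^{d-1}\hat g(rv)\|_{L^q((0,\infty),dr)}.$$
Integration over $S$, with Cauchy–Schwarz when $q=2$, yields $A_j\le C\|g\|_{j+(d-1)(1-1/q)}$. This is the claim.

(b) For $y\in\mathbb R^d$ and $t\in\mathbb R$,

$$\chi(x)(\partial_t^jU_g)(\lambda y\cdot x+t,x)=\operatorname{Re}\int\langle\omega\rangle^j\hat g(\omega)b_\omega(x)e^{i(\omega+|\omega|y)\cdot x}d\omega, \tag{6}$$

where
$$b_\omega(x)=\chi(x)e^{i|\omega|t/\lambda}\langle\omega\rangle^{-j}\big[(\partial+i|\omega|/\lambda)^j\kappa\big]\big(\lambda(\omega/|\omega|+y)\cdot x+t\big).$$
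This family satisfies the hypothesis of Lemma 4 uniformly in $t$ and in bounded $y$. Take $y=0$ and $r=0$.

(c) Since $E[Z_x]=0$, we have $\mathcal Lg=E[r_\Xi]$, where
$$r_\Xi(x)=\chi(x)\big(U_g(Z_x,x)-U_g(0,x)-Z_x\partial_tU_g(0,x)\big).$$
It suffices to show that $\|r_\Xi\|_s\le C_\Lambda|\Xi|^2\|g\|_{s+2}$.

If $|\Xi|\le\lambda/2$, write
$$r_\Xi(x)=\int_0^1(1-u)\chi(x)Z_x^2(\partial_t^2U_g)(uZ_x,x)\,du.$$
Use (6) with $y=u\boldsymbol\xi/\lambda$ and $t=-u\xi_0$, absorb $Z_x^2/|\Xi|^2$ into $b_\omega$, and apply the second assertion of Lemma 4.

If $|\Xi|>\lambda/2$, each of the three terms of $r_\Xi$ has norm at most $C_\Lambda\|g\|_{s+2}$. For the first term this follows from the first assertion of Lemma 4, and for the others from the case $y=0$. Since $1\le C|\Xi|^2$ here, the proof is complete. □

We now discretize $U_g$ for all shifts at once. The proof uses the stratified sampling of Makovoz [4] and a first-order correction in the manner of Siegel–Xu [7].

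**Lemma 6.** Let $s,R\ge1$, $g=P_Rg$, $\|g\|_s\le2$ and $n=\lceil R^{s/\rho}\rceil$. There is a network $g_n$ with at most $Cn$ units, inner parameters in $[-1,1]$ and $\sum|a_k|\le CR^\gamma$, and there is a function $e_*$ with $\|e_*\|\le CR^{-s}$, such that

$$|g_n(t,x)-U_g(t,x)|\le(1+R|t|)\,e_*(x)\qquad(t\in\mathbb R,\ x\in K_0). \tag{7}$$

Moreover, $R^\gamma\le n$.

*Proof.* We write $U_g$ as a mixture of ramps and single units, sample from the mixture, and control both the error and its $t$-derivative. Put $h=\frac12n^{-1/d}$. By Lemma 5(a), $A_2\le CR^\gamma$, and $A_1\le C$ if $q=1$.

*The mixture.* We have $F_v(z)=\int F_v''(\theta)\psi(z-\theta)d\theta$. The positive and negative parts $(F_v'')_\pm$ have the same mass $m_v=\frac12\|F_v''\|_{L^1}$. For $0<y<m_v$, let $\theta^\pm(v,y)\in[-\frac12,\frac12]$ be the generalized inverses of $\theta\mapsto\int_{-\infty}^\theta(F_v'')_\pm$. They are jointly measurable, and
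$$F_v(z)=\int_0^{m_v}\big[\psi(z-\theta^+)-\psi(z-\theta^-)\big]dy,\qquad\int_0^{m_v}|\theta^+-\theta^-|\,dy=\|F_v'\|_{L^1}.$$
Both sides of the last identity equal the area between the two distribution functions.

Each pair $(v,y)$ contributes atoms to $U_g$ as follows. In both cases $p$ has the form $(\lambda v,\theta)$.

- If $0<\ell:=|\theta^+-\theta^-|\le h$, it contributes one *ramp* $\pm(\psi_p-\psi_{p+\ell e_{d+1}})/\ell$, with weight $\ell\,dv\,dy$.
- If $|\theta^+-\theta^-|>h$, it contributes two *single units* $\pm\psi_p/h$, each with weight $h\,dv\,dy$. For these we set $\ell=h$.

Thus $U_g$ is the integral of the atoms against a nonatomic positive measure $\mu$ on their index set. Its total mass $W$ satisfies

$$W\le\min\{2A_1,hA_2\},\qquad\int\ell^{-1}d\mu\le A_2. \tag{8}$$

We may assume $W>0$.

*Sampling.* The set $\lambda S\times[-\frac12,\frac12]$ splits into $Cn$ pieces of diameter at most $h$. Subdividing by type, sign and mass, we partition the index set into at most $Cn$ cells $Q$ with $\mu(Q)\le W/n$. On each cell the type and sign are fixed, and $p$ ranges over a set of diameter at most $h$. Cells of measure zero are discarded.

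Independently in each cell, draw an atom with law $\mu|_Q/\mu(Q)$. Denote expectation and variance for this sampling by $\mathbb E$ and $\mathbb V$. In a ramp cell, let $Y_Q$ be the drawn atom. In any other cell, put $\bar p=\mathbb Ep$ and
$$Y_Q=\pm\frac1h\Big[\psi_p-\sum_{j=1}^{d+1}\frac{(p-\bar p)_j}{h}\big(\psi_{\bar p+he_j}-\psi_{\bar p}\big)\Big].$$
The correction has mean zero. Hence $g_n:=\sum_Q\mu(Q)Y_Q$ satisfies $\mathbb Eg_n=U_g$. It has at most $Cn$ units and inner parameters in $[-1,1]$. By (8), $\mathbb E\sum|a_k|\le CA_2$.

Fix $t$ and one parameter $(\lambda v_Q,\theta_Q)$ of the cell $Q$. The slab
$$\{x\in K_0:\ |\lambda v_Q\cdot x-\theta_Q+t|\le2(M+1)h\}$$
has measure at most $Ch$. Outside it, all units that can occur in $Y_Q$ are active together or inactive together. There $Y_Q$ equals $0$, $\pm1$ or $\pm\psi_{\bar p}/h$, so neither $Y_Q$ nor $\partial_tY_Q$ depends on the draw. Everywhere, $Y_Q$ is within $C$ of a nonrandom function.

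For a single-unit cell, $|\partial_tY_Q|\le C/h$. For a ramp, $|\partial_tY_Q|$ equals $1/\ell$ on a subset of $K_0$ of measure at most $C\ell$ and vanishes elsewhere. Consequently
$$\int_{K_0}\mathbb V[Y_Q]\,dx\le Ch,\qquad\int_{K_0}\mathbb V[\partial_tY_Q]\,dx\le\frac{C}{\mu(Q)}\int_Q\ell^{-1}d\mu.$$
The Lipschitz constant $C/\ell$ of $Y_Q$ in $t$ is integrable, so $\partial_t$ commutes with $\mathbb E$ almost everywhere. For $e=g_n-U_g$, independence and (8) give

$$\mathbb E\big[\|e(t,\cdot)\|^2+R^{-2}\|\partial_te(t,\cdot)\|^2\big]\le\frac Cn\big(hW^2+R^{-2}WA_2\big)\le CR^{-2s}. \tag{9}$$

We check the last inequality, together with $R^\gamma\le n$, in two cases.

- Let $q=2$ and $s\le s_*$. Then $n\asymp R^d$, $h\asymp R^{-1}$ and $W\le CR^{\gamma-1}$. The middle expression in (9) is at most $CR^{2\gamma-3-d}=CR^{-2s}$. Also $\gamma\le(d+1)/2\le d=s/\rho$.
- Otherwise $R^{-2s}\asymp h/n$ and $W\le C$, so it suffices to show $R^{-2}WA_2\le Ch$. If $\gamma=0$, this follows from $W\le hA_2$. If $\gamma>0$, then $q=1$ and $R^{-2}A_2\le CR^{-s}\le Cn^{-\rho}\le Ch$, because $\rho\ge1/d$. Also $\gamma\le1\le s/\rho$.

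*Uniformity in $t$.* Put $e_*(x)=\sup_t|e(t,x)|/\langle Rt\rangle$. Apply the inequality $\sup u^2\le\int(Ru^2+R^{-1}|u'|^2)\,dt$ to $u(t)=e(t,x)/\langle Rt\rangle$. We obtain
$$e_*(x)^2\le C\int_{\mathbb R}\big(e^2+R^{-2}|\partial_te|^2\big)\frac{R\,dt}{1+R^2t^2}.$$
By (9), $\mathbb E\|e_*\|^2\le CR^{-2s}$. Markov's inequality provides a draw for which both $\|e_*\|\le CR^{-s}$ and $\sum|a_k|\le CR^\gamma$. □

The last lemma says that curvature of the expected output forces variance. It is a nonasymptotic counterpart of the regularization effect in [11]. Testing a network against Laplacians follows Ongie–Willett–Soudry–Srebro [13]. Fix $\delta\in(0,1]$ with $D_{4\delta}\subset K_0$.

**Lemma 7.** For $u\in C_c^\infty(D_\delta)$, let $[u]$ be the supremum of $|\int_\Pi u|$ over all affine hyperplanes $\Pi$. For every network and every law with $\sigma>0$,
$$\Big|\int E[\widetilde f_N]\,\Delta u\,dx\Big|\le C\sigma^{-2}[u]\int_{K_0}V[\widetilde f_N(x)]\,dx.$$

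*Proof.* We compare the two sides unit by unit. Let $\mathcal A=\{(w,\theta):|\theta|<\delta|w|\}$. We claim that, for $p=(w,\theta)\in\mathcal A$ and $z\in\mathbb R$,

$$\|\psi_p\|\ge c|w|,\qquad\|\psi_{p+ze_1}-\psi_p\|\ge c|z|. \tag{10}$$

On the ball $D'\subset K_0$ of radius $\delta$ about $3\delta w/|w|$, we have $w\cdot x-\theta\ge\delta|w|$. This proves the first bound.

Since $|p|\le2|w|$, we have $\|\psi_{p+ze_1}-\psi_p\|\ge\|\psi_{ze_1}\|-C|w|\ge c|z|-C|w|$. This proves the second bound when $|z|\ge C'|w|$ for a suitable $C'$. When $|z|<C'|w|$, on $D'$ we have
$$|\psi_{p+ze_1}-\psi_p|\ge\min\{|zx_1|,\delta|w|\}\ge|z|\min\{|x_1|,\delta/C'\}.$$
The last minimum has $L^2$ norm at least $c$ on every ball of radius $\delta$. This proves (10).

Now take any unit $(a,p)$ and put $\tilde p=(\tilde w,\tilde\theta)=p+\Xi$. Let $z=\xi_1'-\xi_1$, where $\xi_1'$ is a new independent copy of $\xi$. Conditioning on the coordinates of $\Xi$ other than $\xi_1$ gives
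$$V[\psi_{\tilde p}(x)]\ge\tfrac12E\big[(\psi_{\tilde p+ze_1}(x)-\psi_{\tilde p}(x))^2\big].$$
Also $E[z^2\mid\Xi]=\sigma^2+\xi_1^2\ge\sigma^2$. By (10), the integral over $K_0$ of this unit's term in (5) is at least
$$c\sigma^2E\big[(a^2+|\tilde w|^2)1_{\mathcal A}(\tilde p)\big]\ge2c\sigma^2|a|\,E\big[|\tilde w|1_{\mathcal A}(\tilde p)\big].$$

On the other hand, $\Delta\psi_{\tilde p}$ is $|\tilde w|$ times the surface measure of $\{\tilde w\cdot x=\tilde\theta\}$, and it vanishes on $D_\delta$ unless $\tilde p\in\mathcal A$. Hence
$$\Big|a\,E\int\psi_{\tilde p}\,\Delta u\,dx\Big|\le[u]\,|a|\,E\big[|\tilde w|1_{\mathcal A}(\tilde p)\big].$$
Summing over the units proves the lemma. □

## 3 Proof of Theorem 1

For (i), homogeneity of $\psi$ lets one network contain copies of $g_n$ that feel different noise levels. We combine them by Richardson extrapolation. The same principle is used to remove noise in quantum circuits [14] and smoothing bias in optimization [15].

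Let $R\ge1$ and $g=P_Rf$, and take $n$ and $g_n$ from Lemma 6. With $m=\lceil s\rceil$, define
$$f_N(t,x)=\sum_{j=1}^m(-1)^{j-1}\binom mj\,g_n(jt,x).$$
Since $\psi_p(jt,x)=j\psi_{p/j}(t,x)$, this is a shifted network with inner parameters in $[-1,1]$ and $\sum|a_k|\le CR^\gamma$.

Splitting a unit into identical units that share its output weight does not change $f_N(t,x)$. We can therefore arrange that $f_N$ has at most $C_1R^{s/\rho}$ units and

$$|a_k|\le\beta^2,\qquad\beta:=(R^\gamma/n)^{1/2}\le1. \tag{11}$$

We claim that, for all $T>0$,

$$\Big\|\sup_{|t|\le T}|f_N(t,\cdot)-f|\Big\|\le C(R^{-s}+T^s). \tag{12}$$

Let $\Delta_t^m$ be the $m$-th forward difference with step $t$ in the first variable. On $K_0$,
$$\sum_{j=1}^m(-1)^{j-1}\binom mjU_g(jt,x)-g(x)=(-1)^{m+1}\Delta_t^mU_g(0,x).$$
For smooth $u$, $|t|\le T$ and $1\le j\le m$, the integral formula for finite differences gives
$$|\Delta_t^mu(0)|\le CT^{j-1}\int_{-mT}^{mT}|u^{(j)}|.$$
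Apply this with $j=m$ to the part of $U_g$ coming from $P_{1/T}g$, and with $j=1$ to the rest. By Minkowski's inequality, Lemma 5(b) and (3),
$$\Big\|\sup_{|t|\le T}|\Delta_t^mU_g(0,\cdot)|\Big\|\le CT^m\|P_{1/T}g\|_m+CT\|g-P_{1/T}g\|_1\le CT^s.$$
By (7), replacing $U_g$ by $g_n$ costs at most $CR^{-s}(1+RT)\le C(R^{-s}+T^s)$, since $s\ge1$. Finally $\|f-g\|\le CR^{-s}$. This proves (12).

On $K_0$ we have $|Z_x|\le(M+1)|\Xi|$. Use (12) with $T=(M+1)|\Xi|$ and take expectations. By (4),

$$\|E[\widetilde f_N]-f\|\le C\big(R^{-s}+E|\xi|^s\big). \tag{13}$$

If $N\ge C_1$, choose $R=(N/C_1)^{\rho/s}$ and pad the network with units of output weight zero. If $N<C_1$, the zero network suffices. This proves (i).

For (ii), we correct the target in advance by inverting the effect of the noise on low frequencies. By Lemma 5(c) and (3), there is $c_\Lambda>0$ such that
$$\|\mathcal Lg\|_s\le\tfrac12\|g\|_s\qquad\text{whenever }g=P_Rg,\ R\ge1,\ \sigma R\le c_\Lambda.$$
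The contraction principle on $P_RX^s$ gives a solution of $g+P_R\mathcal Lg=P_Rf$ with $\|g\|_s\le2$. On $K_0$,
$$E[U_g(Z_x,x)]-f=g+\mathcal Lg-f=(I-P_R)(\mathcal Lg-f).$$
By (3), the right side has $L^2(K_0)$ norm at most $CR^{-s}$.

Apply Lemma 6 to this $g$. Splitting units as before, we get a network $f_N$ with at most $C_2R^{s/\rho}$ units and all parameters in $[-1,1]$. By (4) and (7),
$$\|E[\widetilde f_N]-f\|\le CR^{-s}(1+R\sigma)\le C_\Lambda R^{-s}.$$
Take $R=\min\{(N/C_2)^{\rho/s},c_\Lambda/\sigma\}$. If this number is less than $1$, the zero network satisfies the assertion. □

## 4 Proof of Theorem 2

We choose a noise density that is a polynomial of degree $O(1/\tau)$, namely an algebraic Jackson kernel. Averaging then turns the ReLU locally into a polynomial, which is the classical obstruction to universality [2]. Constants in this section may depend on $k$.

For odd $m$, let $T_m$ be the Chebyshev polynomial. The identity $|T_m(\sin\varphi)|=|\sin m\varphi|$ gives
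$$|T_m(u)|\le\min\{1,m|u|\}\quad(|u|\le1),\qquad|T_m(u)|\ge\tfrac2\pi m|u|\quad(|u|\le1/m).$$
Thus the even polynomial $J_m(u)=(T_m(u)/u)^{2k}$ satisfies
$$\int_{-1}^1J_m\,du\ge cm^{2k-1},\qquad\int_{-1}^1|u|^kJ_m\,du\le Cm^{k-1}.$$
Let $\xi$ have the density $\nu$ proportional to $J_m(z/2)$ on $[-2,2]$. Then $E|\xi|^k\le Cm^{-k}$, so there is an odd $m\le C/\tau$ with $E|\xi|^k\le\tau^k$.

For $|z|\le2$, the function
$$\Psi(z):=E[\psi(z-\xi_0)]=\int_{-2}^z(z-u)\nu(u)\,du$$
is a polynomial of degree at most $n:=2km$.

Choose $I=[-\epsilon,\epsilon]$ with $0<\epsilon\le1/(3d)$ and $I^d\subset K_0$. For $x\in I^d$ and inner parameters in $[-1,1]$, we have $|(w+\boldsymbol\xi)\cdot x-\theta|\le3d\epsilon+1\le2$. Hence
$$E[\widetilde f_N(x)]=\sum_{j=1}^Na_jE\big[\Psi((w_j+\boldsymbol\xi)\cdot x-\theta_j)\big]-\theta_0$$
is a polynomial of degree at most $n$ on $I^d$, whatever the width and the output weights.

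Fix a real $b\in C_c^\infty(\mathbb R^d)$ with $b=1$ on $I^d$. Put $R=2\pi n/\epsilon$ and
$$f(x)=c_0R^{-s}b(x)\cos(Rx_1).$$
The Fourier transform of $b\cos(Rx_1)$ is the mean of the translates of $\hat b$ by $\pm Re_1$. So $\|f\|_s\le1$ for both values of $q$, if the constant $c_0>0$ is small.

The interval $I$ consists of $2n$ periods of $\cos(Rx_1)$. For fixed $x_2,\dots,x_d$, a polynomial of degree at most $n$ has no sign change on at least $n$ of these periods. On each such period, its squared $L^2$ distance from $f$ is at least $c_0^2R^{-2s}/4$ times the length of the period. Summing, and integrating over the other variables, gives
$$\|E[\widetilde f_N]-f\|\ge cR^{-s}\ge c\tau^s.\qquad\square$$

**Remark.** Suppose that $N^r\tau_N^s$ is unbounded, so that the condition in (2) fails. The failure of the rate then has two stronger forms.

(a) It occurs for a single target. Let $n_N$ be the degree above for $\tau=\tau_N$. Consider the seminorms on $X^s$ given by $N^r$ times the $L^2(I^d)$ distance to the polynomials of degree at most $n_N$. Their norms are unbounded, so by the uniform boundedness principle they are unbounded at some $f$.

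(b) It occurs for noise with finitely many values in any prescribed interval $[-\Lambda,\Lambda]$. Replacing $\tau_N$ by $\min\{\tau_N,N^{-r/(2s)}\}$ keeps $N^r\tau_N^s$ unbounded. Truncate $\xi$ at $\pm\Lambda$ and round it toward zero on a grid of mesh $\tau_N^k$. The result $\xi^*$ is symmetric, with $|\xi^*|\le|\xi|$ and $E|\xi-\xi^*|\le C_\Lambda\tau_N^k$. The expected output of a network in $\mathcal N_N$ changes by at most $C_\Lambda N\tau_N^k$, which is $o(\tau_N^s)$ for large fixed $k$.

## 5 Proof of Theorem 3

Both bounds use the decomposition

$$E\|\widetilde f_N-f\|^2=\|E[\widetilde f_N]-f\|^2+\int_{K_0}V[\widetilde f_N(x)]\,dx. \tag{14}$$

For the upper bound, we balance the two layers of the network from Theorem 1(i). If $N<C_1$, one unit with zero parameters suffices. Otherwise, take the network satisfying (11) and (13) with
$$R=\min\big\{(N/C_1)^{\rho/s},\ \bar\sigma^{-2/(s+s_*)}\big\}\ge1,$$
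without padding. Replace each unit $(a_k,p_k)$ by $(a_k/\beta,\beta p_k)$, and call the result $f_N$. All its parameters lie in $[-\beta,\beta]$.

Since $\gamma=s_*-s$ and $n\le2R^{s/\rho}$,

$$\bar\sigma^2/\beta^2\le2R^{s/\rho-2s_*}\le2R^{-2}. \tag{15}$$

Indeed, $s/\rho-2s_*$ equals $-3$ for $H^s$, and equals $1/\rho-4\le-2$ for $\mathcal B^1$.

The expected output of the rescaled network equals that of the original network under the noise $\xi/\beta$. By (13) and (15),
$$\|E[\widetilde f_N]-f\|\le C\big(R^{-s}+(\bar\sigma/\beta)^s\big)\le CR^{-s}.$$

Because $\psi$ is $1$-Lipschitz, every unit of the rescaled network satisfies, on $K_0$,
$$V[\psi_{p+\Xi}(x)]\le V[Z_x]\le C\sigma^2,\qquad E[\psi_{p+\Xi}(x)^2]\le C(\beta^2+\sigma^2)\le C\beta^2.$$
By (5),
$$V[\widetilde f_N(x)]\le\sigma^2+Cn\beta^2\sigma^2\le C\sigma^2R^\gamma\le CR^{-2s}.$$
Now (14) gives the upper bound, since $R^{-s}\le C(N^{-\rho}+\bar\sigma^\alpha)$.

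For the lower bound, we apply Lemma 7 to an oscillating function. Fix a real nonzero $b\in C_c^\infty(D_\delta)$. Let $\varphi(x)=x_1$ if $q=1$, and $\varphi(x)=|x|^2$ if $q=2$. Put
$$u_R=b\cos(R\varphi),\qquad\phi_R=R^{-2}\Delta u_R.$$
There is a constant $R_0\ge1$ such that, for $R\ge R_0$,

$$c\le\|\phi_R\|\le C,\qquad\|\phi_R\|_s\le CR^s,\qquad[u_R]\le CR^{2-s_*}. \tag{16}$$

The first assertion follows from $\phi_R=-|\nabla\varphi|^2b\cos(R\varphi)+O(R^{-1})$ and the Riemann–Lebesgue lemma.

The second follows from $\|u_R\|_{s+2}\le CR^{s+2}$. For $q=1$ this is seen as in Section 4. For $q=2$ it follows from the Leibniz rule at integer orders and interpolation.

The third is trivial if $q=1$ or $d=1$. Otherwise, parametrize a hyperplane by $x=\theta v+y$ with $v\in S$ and $y\perp v$, so that $|x|^2=\theta^2+|y|^2$. The Fourier transform of $e^{iR|y|^2}$ on $v^\perp$ has constant modulus $CR^{-(d-1)/2}$. The Fourier transform of $b(\theta v+\cdot)$ is bounded in $L^1$, uniformly in $\theta$ and $v$. Parseval's identity gives $[u_R]\le CR^{-(d-1)/2}=CR^{2-s_*}$.

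Take $R=R_0\sigma^{-2/(s+s_*)}$ and $f=c_0R^{-s}\phi_R$, with $c_0>0$ a constant so small that $\|f\|_s\le1$. For an arbitrary network, put $\varepsilon^2=E\|\widetilde f_N-f\|^2$. By (14), Lemma 7 and (16),
$$cR^{-s}\le\int f\phi_R\,dx\le C\varepsilon+\Big|\int E[\widetilde f_N]\,\phi_R\,dx\Big|\le C\varepsilon+C\sigma^{-2}R^{-s_*}\varepsilon^2.$$
Since $\sigma^{-2}\le R^{s+s_*}$, this yields $c\le R^s\varepsilon+(R^s\varepsilon)^2$. Therefore $\varepsilon\ge cR^{-s}\ge c\sigma^\alpha$. □
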